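# A short proof of the model bias formula for "Einstein from noise"

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging the $m$ out of $n$ white-noise images of dimension $p$ that correlate best with a reference produces a spurious copy of the reference. For noise uniform on the unit sphere, Wang, Yao, Chang and Tu (2021) showed, under growth conditions on $m$ and $p$, that the cross correlation between the normalized average and the reference is approximately $\sqrt{2\gamma/(1+2\gamma)}$, where $\gamma=(m/p)\ln(n/m)$, and that it is asymptotically normal. We give short, self-contained proofs of both results under weaker assumptions. Suppose that $L=\ln(n/m)\to\infty$. The approximation then requires only $L/p\to0$, and follows from the inequalities of Jensen, Markov and Chebyshev. Asymptotic normality follows from the central limit theorem for independent summands. It holds whenever $m\to\infty$ and $L^2/p\to0$, provided that the centering is defined through a tail mean. Within this range, we determine exactly when the explicit centering of Wang et al. remains valid.

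**Key words and phrases:** Asymptotic normality; cross correlation; cryogenic electron microscopy; model bias; order statistics; white-noise image

## 1. Introduction

Images in cryogenic electron microscopy are so noisy that they are often selected and aligned with the help of a reference before being averaged. The reference may then reappear in the average even if the data contain no signal (Stewart and Grigorieff, 2004). This form of model bias is known as "Einstein from noise" (Henderson, 2013).

Wang et al. (2021), building on Lai et al. (2020), studied a model in which $n$ random unit vectors in $\mathbb R^p$ are ranked by their inner products with a reference and the best $m$ are averaged. Their main results concern the cross correlation $\rho$ between the normalized average and the reference. Their Theorems 2 and 4(i) give its first-order behavior when $m\to\infty$, $m/n\to0$ and $(\ln n)^2/p\to0$. Their Theorems 3 and 4(ii) give asymptotic normality if also $m(\ln\ln n)^4/(\ln n)^2\to0$, and their Remark 2 leaves larger $m$ open. (We use the numbering of their preprint.) Later work treats alignment over cyclic shifts (Balanov, Huleihel and Bendory, 2024), selection by a threshold (Balanov, Zabatani and Bendory, 2025), and Procrustes alignment (Yin and Ling, 2026). We know of no other proof of the theorems of Wang et al.

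The original proof, even of the first-order result, uses three lemmas whose long proofs occupy a supplement. These are a uniform approximation of the top $m$ order statistics, an expansion of their squared mean, and a central limit theorem for pairwise inner products on the sphere. We need none of them. The first-order result follows by squeezing the mean of the selected correlations between their minimum and their root mean square. For asymptotic normality, we replace the sum of the selected correlations by a sum of independent excesses over one deterministic threshold. We also give the components orthogonal to the reference independent random lengths, which makes their sum exactly Gaussian.

The individual devices are not new. The orthogonal decomposition and second-moment identity in Lemma A2 are used by Wang et al., and we reprove them. The use of Jensen's inequality for the largest squared observations appears in Bellec, Lecué and Tsybakov (2018, Proposition E.1). Linearization at a population quantile is familiar for trimmed means and expected shortfall (Stigler, 1973; Zwingmann and Holzmann, 2016). Limit laws for sums of top order statistics from a fixed distribution were given by Nagaraja (1982) and Csörgő, Haeusler and Mason (1991). Without selection, the normal limit for the squared length of a sum of random unit vectors is that of the Rayleigh statistic (Paindaveine and Verdebout, 2016). No result from these papers is assumed below.

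Section 2 describes the model and states the theorems. Section 3 compares the two centerings with published simulations, and Section 4 concludes. All proofs are in the Appendix.

## 2. Statistical Model and Main Results

### 2.1 Notation and model

Let $\boldsymbol r\in\mathbb R^p$ be a unit vector, and let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent and identically distributed (iid), uniform on the unit sphere. Put $Y_i=\sqrt p\,\boldsymbol r^\top\boldsymbol X_i$. Write $Y_{(1)}\ge\dots\ge Y_{(n)}$ for the ordered values and $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(n)}$ for the corresponding vectors. The bias is

$$\rho=\frac{\boldsymbol r^\top\sum_{i=1}^m\boldsymbol X^{(i)}}{\big\|\sum_{i=1}^m\boldsymbol X^{(i)}\big\|}.$$

Limits are taken as $n\to\infty$, with $p=p_n$ and $1\le m=m_n<n$. We write $a\sim b$ for $a/b\to1$. Set $L=\ln(n/m)$ and $\gamma=mL/p$. As in Wang et al., let

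$$\beta=\frac mp\{2L-\ln L-\ln(4\pi)+2\},\qquad \alpha=\frac{p(1+\beta)^2}{\sqrt{8m+2p\beta^2}},\qquad \tilde\alpha=2\alpha\sqrt{\frac{\beta}{1+\beta}}.$$

Finally, define a threshold $t$, a tail mean $\mu$ and an index $B$ by

$$\mathrm P(Y_1>t)=\frac mn,\qquad \mu=\mathrm E(Y_1\mid Y_1>t),\qquad B=\frac mp\,\mu^2 .$$

### 2.2 Asymptotic results on the bias

**Theorem 1.** *Suppose that $m/n\to0$ and $L/p\to0$. Then, for $\theta=\beta$ and for $\theta=2\gamma$,*

$$\rho=\sqrt{\frac{\theta}{1+\theta}}\,(1+o_p(1)).$$

*In particular, $\rho^2=\frac{\theta}{1+\theta}(1+o_p(1))$ and $\mathrm E\rho=\sqrt{\theta/(1+\theta)}+o(1)$.*

**Theorem 2.** *Suppose that $m\to\infty$, $m/n\to0$ and $L^2/p\to0$. Then, for $\theta=B$,*

$$\alpha\Big(\rho^2-\frac{\theta}{1+\theta}\Big)\xrightarrow{d}N(0,1)\quad\text{and}\quad\tilde\alpha\Big(\rho-\sqrt{\frac{\theta}{1+\theta}}\Big)\xrightarrow{d}N(0,1).\tag{1}$$

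**Theorem 3.** *Under the assumptions of Theorem 2, each limit in (1) holds for $\theta=\beta$ if and only if*

$$\min\Big\{m,\frac p{L^2}\Big\}\,\frac{(\ln L)^2}{L^2}\to0.\tag{2}$$

**Remark 1.** These statements contain Theorems 2–4 of Wang et al. Since $L\le\ln n$, their assumption $(\ln n)^2/p\to0$ gives $L^2/p\to0$, so their Theorems 2 and 4(i) follow from Theorem 1. Their further assumption $m(\ln\ln n)^4/(\ln n)^2\to0$ forces $m\le(\ln n)^2$ eventually. Then $L\sim\ln n$ and (2) holds, so their Theorems 3 and 4(ii) follow from Theorem 3.

**Remark 2.** Theorems 2 and 3 answer the question in their Remark 2. When $L^2/p\to0$, asymptotic normality persists for all $m\to\infty$ with $m=o(n)$, with the same scaling, but the centering may have to change. For example, if $p=n$ and $m=\lfloor\sqrt n\rfloor$, then (1) holds for $B$ and fails for $\beta$.

### 2.3 The largest cross correlation

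For completeness we include Theorem 1 of Wang et al., which concerns $m=1$ and is not needed for the results above. Its proof is a condensed form of theirs. Let $\Theta_{1:n}$ be the angle between $\boldsymbol r$ and $\boldsymbol X^{(1)}$, and write their constant in the equivalent form

$$K_{n,p}=-\ln n+\tfrac12\ln\{2\pi p(1-e^{-2(\ln n)/p})\}.$$

**Theorem 4.** *As $\min\{n,p\}\to\infty$, the distribution function of $(p-1)\ln(\sin\Theta_{1:n})-K_{n,p}$ converges uniformly to $u\mapsto1-\exp(-e^u)$.*

## 3. Comparison with Published Simulation Results

Wang et al. observed that $\sqrt{\beta/(1+\beta)}$ slightly exceeds the simulated mean of $\rho$, especially for $n=10^4$. Table 1 shows that centering by $B$ removes most of this gap. The first two rows of values come from their Table 1. For the last row, we approximated $\mu$ by the standard normal tail mean, which is its limit as $p\to\infty$ with $m/n$ fixed. The table is only an illustration.

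Table 1: $n=p=10^4$.

| $m$ | 100 | 200 | 400 | 600 |
|---|---|---|---|---|
| Simulated $\mathrm E\rho$ | 0.257 | 0.323 | 0.395 | 0.437 |
| $\sqrt{\beta/(1+\beta)}$ | 0.258 | 0.325 | 0.399 | 0.442 |
| $\sqrt{B/(1+B)}$ | 0.258 | 0.324 | 0.396 | 0.437 |

## 4. Concluding Remarks

The proofs are carried out for the ratio $\rho^2/(1-\rho^2)$, which factors into a part along the reference and a part orthogonal to it. Under the assumptions of Theorem 2, these parts have asymptotically independent relative fluctuations, with asymptotic variances $2/(mL^2)$ and $2/p$. A restriction on $m$ arises only when $B$ is replaced by its truncated expansion $\beta$. We have not treated the case in which $m/n$ has a positive limit, or the fluctuations of $\rho$ for $m\to\infty$ when $L^2/p$ does not tend to zero.

## A. Appendix

Throughout, $n$ is large, $d=p-1$, and $C$ denotes an absolute constant that may change from line to line. Let

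$$\boldsymbol Y=(Y_1,\dots,Y_n),\qquad\bar Y=\frac1m\sum_{i=1}^mY_{(i)},\qquad Q=\frac1m\sum_{i=1}^mY_{(i)}^2 .$$

### A.1. Auxiliary lemmas

**Lemma A1.** *For $p>3$, the density $f$ of $Y_1$ is nonincreasing on $[0,\infty)$ and satisfies*

$$f(y)\le Ce^{-y^2/2}\quad\text{for all }y,\tag{A.1}$$

$$\ln f(y)=-\frac{y^2}2-\frac12\ln(2\pi)+O\Big(\frac{1+y^4}p\Big)\quad\text{for }y^2\le p/2.\tag{A.2}$$

*Proof.* The classical density of one coordinate on the sphere gives $f(y)=f(0)(1-y^2/p)^{(p-3)/2}$ for $y^2<p$, and $f(y)=0$ otherwise. By Stirling's formula,

$$f(0)=\frac{\Gamma(p/2)}{\sqrt{\pi p}\,\Gamma((p-1)/2)}=\frac{1+O(1/p)}{\sqrt{2\pi}}.$$

The inequality $\ln(1-x)\le-x$ gives $f(y)\le f(0)e^{3/2}e^{-y^2/2}$. The expansion $\ln(1-x)=-x+O(x^2)$ on $[0,1/2]$ gives (A.2). □

Write $\boldsymbol X^{(i)}=p^{-1/2}Y_{(i)}\boldsymbol r+\nu_i\boldsymbol V_i$, where $\nu_i=(1-Y_{(i)}^2/p)^{1/2}$ and $\boldsymbol V_i$ is a unit vector in $\boldsymbol r^\perp$.

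**Lemma A2.** *The vectors $\boldsymbol V_1,\dots,\boldsymbol V_m$ are iid, uniform on the unit sphere of $\boldsymbol r^\perp$, and independent of $\boldsymbol Y$. For any real numbers $a_{ij}$,*

$$\mathrm E\Big(\sum_{i<j\le m}a_{ij}\boldsymbol V_i^\top\boldsymbol V_j\Big)^2=\frac1d\sum_{i<j\le m}a_{ij}^2.\tag{A.3}$$

*Proof.* The law of $\boldsymbol X_i$ is invariant under orthogonal maps fixing $\boldsymbol r$. Hence, given $\boldsymbol Y$, the $n$ directions in $\boldsymbol r^\perp$ are iid and uniform. The ranking depends on $\boldsymbol Y$ alone, which proves the first claim. Next, $\mathrm E(\boldsymbol V_i^\top\boldsymbol V_j)^2=1/d$ for $i\ne j$. In each cross term of (A.3), some vector occurs only once, and changing its sign shows that the term has mean zero. □

Put $D=m^{-1}\|\sum_{i\le m}\nu_i\boldsymbol V_i\|^2$. Then $\rho$ has the sign of $\bar Y$, and by Pythagoras' theorem,

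$$\Omega:=\frac{\rho^2}{1-\rho^2}=\frac mp\cdot\frac{\bar Y^2}{D}.\tag{A.4}$$

To pass from $\Omega$ back to $\rho^2$, note that for every $\theta>0$,

$$\rho^2-\frac\theta{1+\theta}=\frac{\theta}{(1+\theta)^2}\cdot\frac{\Omega/\theta-1}{w},\qquad\text{where } w=\frac{1+\Omega}{1+\theta}\text{ lies between }1\text{ and }\frac\Omega\theta.\tag{A.5}$$

### A.2. Proof of Theorem 1

Fix $c\in(0,1)$. By Jensen's inequality, $e^{cQ/2}\le m^{-1}\sum_{i=1}^ne^{cY_i^2/2}$. By (A.1), the right side has mean $O(n/m)=O(e^L)$. Markov's inequality gives

$$\mathrm P(Q>2L/c^2)=O(e^{L-L/c})\to0.$$

Next, let $y=c\sqrt{2L}$. By (A.2) and $L/p\to0$, we have $\mathrm P(Y_1>y)\ge f(y+1)=e^{-c^2L+o(L)}$. The number of $Y_i$ above $y$ is therefore binomial with mean at least $me^{(1-c^2)L+o(L)}$. By Chebyshev's inequality, this number is at least $m$ with probability tending to one. Thus, with probability tending to one,

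$$c\sqrt{2L}<Y_{(m)}\le\bar Y\le\sqrt Q\le\sqrt{2L}/c .$$

Since $c$ is arbitrary,

$$\bar Y=\sqrt{2L}\,(1+o_p(1)),\qquad Q=2L(1+o_p(1)).\tag{A.6}$$

Expanding the square in $D$ gives

$$D=1-\frac Qp+\frac2m\sum_{i<j\le m}\nu_i\nu_j\boldsymbol V_i^\top\boldsymbol V_j .$$

By (A.3), applied conditionally on $\boldsymbol Y$, the last term has second moment at most $2/d$. Hence $D=1+o_p(1)$.

Now (A.4) gives $\Omega=2\gamma(1+o_p(1))$. Since $\beta\sim2\gamma$, we have $\Omega/\theta=1+o_p(1)$ for both choices of $\theta$, and (A.5) yields $\rho^2=\frac\theta{1+\theta}(1+o_p(1))$. By (A.6), $\mathrm P(\rho>0)\to1$, so we may take square roots. The claim about $\mathrm E\rho$ follows by bounded convergence. □

### A.3. Proofs of Theorems 2 and 3

Assume that $m\to\infty$, $L\to\infty$ and $L^2/p\to0$. Let $\eta_i=t\max\{Y_i-t,0\}$. The first step shows that, given $Y_1>t$, the scaled excess $\eta_1$ is nearly standard exponential.

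**Step 1: the tail.** *We have $t^2\sim2L$. For fixed $s\in\mathbb R$ and $k=1,2,3$,*

$$\frac nm\,\mathrm P\Big(Y_1>t+\frac st\Big)\to e^{-s},\qquad\frac nm\,\mathrm E\eta_1^k\to k!.\tag{A.7}$$

*Moreover,*

$$\mu^2=\frac pm\,\beta+\frac{\ln L}{2L}+O\Big(\frac1L+\frac{L^2}p\Big).\tag{A.8}$$

*Proof.* For fixed $y>0$, the lower bound $f(y+1)$ for $\mathrm P(Y_1>y)$ has a positive limit, so $t\to\infty$. By (A.1), $e^{-L}\le Ce^{-t^2/2}$. Hence $t^2=O(L)$ and $t^4/p\to0$.

Let $g(s)=f(t+s/t)/f(t)$. Wherever $g$ is positive,

$$(\ln g)'(s)=-\Big(1+\frac s{t^2}\Big)\frac{p-3}{p-(t+s/t)^2}.$$

This is at most $-1$ for $s\ge0$, because $t^2\ge3$. It equals $-1+O((1+|s|)/t^2)$ for $|s|\le t$, because $t^2/p=O(t^{-2})$. Integrating from $0$, we find that $g(s)\to e^{-s}$ uniformly on bounded intervals, and that

$$0\le e^{-s}-g(s)\le C\,\frac{1+s^2}{t^2}\,e^{-s}\qquad(s\ge0).$$

The upper bound uses $1-e^{-x}\le x$ for $s\le t$, and is trivial for $s>t$. Consequently,

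$$I_k:=\int_0^\infty s^kg(s)\,ds=k!+O(t^{-2}),\qquad k=0,1,2,3.$$

The substitution $y=t+s/t$ gives

$$\frac mn=\frac{f(t)}t\,I_0,\qquad\frac nm\,\mathrm P\Big(Y_1>t+\frac st\Big)=\frac1{I_0}\int_s^\infty g(u)\,du,\qquad\frac nm\,\mathrm E\eta_1^k=\frac{I_k}{I_0}.$$

The last two identities prove (A.7). Taking logarithms in the first and using (A.2), we obtain

$$t^2=2L-\ln(2\pi t^2)+O(t^{-2}+t^4/p).$$

This shows first that $t^2\sim2L$, and then that $t^2=2L-\ln L+O(1)$. Therefore $\ln t^2=\ln(2L)-(\ln L)/(2L)+O(1/L)$. Substituting this back gives

$$t^2=2L-\ln(4\pi L)+\frac{\ln L}{2L}+O\Big(\frac1L+\frac{L^2}p\Big).$$

Finally, $\mu=t+I_1/(tI_0)$, so $\mu^2=t^2+2+O(1/L)$. This proves (A.8). □

**Step 2: the component along the reference.** *We have $Z_1:=\sqrt{m/2}\;t(\bar Y-\mu)\xrightarrow{d}N(0,1)$.*

*Proof.* Let $J_s$ be the number of $Y_i$ above $t+s/t$. It is binomial, so (A.7) and Chebyshev's inequality give $J_s/m\to e^{-s}$ in probability. For each $\varepsilon>0$, we therefore have $J_\varepsilon<m\le J_{-\varepsilon}$ with probability tending to one. Thus $t(Y_{(m)}-t)=o_p(1)$. Also $J_0-m=O_p(\sqrt m)$, since $J_0$ has mean $m$.

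The two sums

$$mt(\bar Y-t)=\sum_{i\le m}t(Y_{(i)}-t)\qquad\text{and}\qquad\sum_{i=1}^n\eta_i=\sum_{i\le J_0}t(Y_{(i)}-t)$$

differ by $|J_0-m|$ terms. In each of these terms, $Y_{(i)}$ lies between $t$ and $Y_{(m)}$. The difference is therefore at most $|J_0-m|\cdot t|Y_{(m)}-t|=o_p(\sqrt m)$ in absolute value. As $n\mathrm E\eta_1=mt(\mu-t)$, it follows that

$$Z_1=\frac1{\sqrt{2m}}\sum_{i=1}^n(\eta_i-\mathrm E\eta_i)+o_p(1).$$

The $\eta_i$ are iid. By (A.7) and $m/n\to0$, we have $n\operatorname{Var}\eta_1\sim2m$ and $n\mathrm E|\eta_1-\mathrm E\eta_1|^3=O(m)=o(m^{3/2})$. Lyapunov's central limit theorem completes the step. □

**Step 3: the orthogonal component.** *On an enlarged probability space there is a variable $Z_2$, independent of $\boldsymbol Y$, such that $Z_2\xrightarrow{d}N(0,1)$ and $D=1+\sqrt{2/p}\,Z_2+o_p(p^{-1/2})$.*

*Proof.* Take iid $R_1,\dots,R_m\ge0$, independent of everything else, such that $dR_i^2$ has the $\chi^2_d$ distribution. Thus $\mathrm ER_i^2=1$ and $\operatorname{Var}R_i^2=2/d$. The vectors $\sqrt d\,R_i\boldsymbol V_i$ are iid standard Gaussian in $\boldsymbol r^\perp$. Hence, with $D'=m^{-1}\|\sum_{i\le m}R_i\boldsymbol V_i\|^2$, the variable $dD'$ is exactly $\chi^2_d$ and is independent of $\boldsymbol Y$. Set $Z_2=\sqrt{p/2}\,(D'-1)$, which tends in distribution to $N(0,1)$.

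It remains to show that $D-D'=o_p(p^{-1/2})$. With $a_{ij}=\nu_i\nu_j-R_iR_j$,

$$D-D'=-\frac Qp+\frac1m\sum_{i\le m}(1-R_i^2)+\frac2m\sum_{i<j\le m}a_{ij}\boldsymbol V_i^\top\boldsymbol V_j.$$

The first term is $O_p(L/p)$ by (A.6), and the second is $O_p((mp)^{-1/2})$. Both are $o_p(p^{-1/2})$. For the third, the inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$ gives $a_{ij}^2\le|\nu_i^2-R_i^2|+R_i^2|\nu_j^2-R_j^2|$. Therefore

$$\mathrm E(a_{ij}^2\mid\boldsymbol Y)\le\frac{Y_{(i)}^2+Y_{(j)}^2}p+2\sqrt{2/d}.$$

By (A.3), the second moment of the third term given $\boldsymbol Y$ is at most $(4/d)(Q/p+\sqrt{2/d})=o_p(1/p)$. Chebyshev's inequality, applied conditionally, completes the step. □

**Completion of the proofs.** Let $\sigma^2=2/(mL^2)+2/p$, which tends to zero. By (A.4), $\Omega/B=(\bar Y/\mu)^2/D$. Step 1 gives $t\mu\sim2L$, so Steps 2 and 3 yield

$$\frac\Omega B-1=\sqrt{\frac2{mL^2}}\,Z_1-\sqrt{\frac2p}\,Z_2+o_p(\sigma)=:\sigma Z+o_p(\sigma).$$

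Here $Z$ is a linear combination of the independent variables $Z_1$ and $Z_2$, with deterministic coefficients whose squares sum to one. Hence $Z\xrightarrow{d}N(0,1)$, as is seen by passing to subsequences along which the coefficients converge.

Let $\theta$ be $B$ or $\beta$, and put $\kappa=(B/\theta-1)/\sigma$. By (A.8), $B\sim\beta\sim2mL/p$. Thus $(\Omega/\theta-1)/\sigma=Z+\kappa+o_p(1)$, and

$$\frac{\alpha\theta}{(1+\theta)^2}\sim\frac{\alpha\beta}{(1+\beta)^2}=\Big(\frac{8m}{p^2\beta^2}+\frac2p\Big)^{-1/2}\sim\frac1\sigma.$$

Since $\Omega/\theta\to1$ in probability, (A.5) gives

$$\alpha\Big(\rho^2-\frac\theta{1+\theta}\Big)=(1+o_p(1))\{Z+\kappa+o_p(1)\}.\tag{A.9}$$

The second statistic in (1) equals the first multiplied by

$$\frac{2\sqrt{\beta/(1+\beta)}}{\rho+\sqrt{\theta/(1+\theta)}},$$

which is $1+o_p(1)$ by Theorem 1. So it also has the form on the right of (A.9).

If $\kappa\to0$, both limits in (1) follow. Otherwise, $\kappa$ tends along a subsequence to a nonzero limit, possibly infinite, and both limits fail. For $\theta=B$ we have $\kappa=0$, which proves Theorem 2. For $\theta=\beta$, (A.8) and $L/p=o(p^{-1/2})=o(\sigma)$ give

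$$\kappa=(1+o(1))\frac{\ln L}{4L^2\sigma}+o(1).$$

Since $\sigma^{-2}$ lies between $\frac14\min\{mL^2,p\}$ and $\frac12\min\{mL^2,p\}$, we have $\kappa\to0$ exactly when (2) holds. This proves Theorem 3. □

### A.4. Proof of Theorem 4

Take any sequence with $\min\{n,p\}\to\infty$. Let $q(x)=\mathrm P(\boldsymbol r^\top\boldsymbol X_1>x)$. For $0<x<1$, integration by parts gives

$$\int_x^1(1-u^2)^{(p-3)/2}\,du=\frac{(1-x^2)^{d/2}}{x\,d}-\int_x^1\frac{(1-u^2)^{d/2}}{u^2d}\,du .$$

The last integral is at most $1/(x^2d)$ times the left side. Hence, for $p^{-1/2}\le x<1$,

$$q(x)=\frac{(1-x^2)^{d/2}}{x\sqrt{2\pi p}}\Big\{1+O\Big(\frac1{px^2}\Big)\Big\}.$$

Now let $x=\cos\Theta_{1:n}$ and $z=-d\ln(\sin\Theta_{1:n})$. The variable $q(x)$ is the minimum of $n$ iid uniform variables, so $\ln\{nq(x)\}$ has the limit law stated in the theorem. Since $q(y/\sqrt p)\ge f(y+1)$ stays away from zero for each fixed $y>0$, we have $\sqrt p\,x\to\infty$ in probability. Therefore

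$$\ln\{nq(x)\}=\ln n-z-\tfrac12\ln(2\pi px^2)+o_p(1).$$

The left side is $O_p(1)$ and $px^2\le4z$, so $z=(1+o_p(1))\ln n$. For $a,h>0$, concavity shows that $(1-e^{-ah})/(1-e^{-h})$ lies between $1$ and $a$. Thus

$$x^2=1-e^{-2z/d}=(1+o_p(1))(1-e^{-2(\ln n)/p}).$$

It follows that $-z-K_{n,p}=\ln\{nq(x)\}+o_p(1)$. The distribution functions converge uniformly because their limit is continuous. □
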